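# Worst-Case Lengths of Edge Paths in Deep ReLU Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep ReLU Simplex algorithm minimizes a feed-forward ReLU network by descending along the edges of its affine regions. For input dimension $d$ and hidden widths $n_1,\dots,n_L\ge 12d$ we show that its worst-case number of moves lies between $\prod_l (n_l/(9d))^d$ and $\prod_l(6n_l/d)^d$, whatever pivot rule is used. The upper bound merely counts vertices. The lower bound holds on an open set of networks with a single local minimum. If only $n_1\ge 12d$ and $n_l\ge 12$ are assumed, we determine the logarithm of the worst case up to an absolute factor. The exponent $d$ requires both monotonicity and non-convexity. For fixed $d$ and $L$, any two vertices are joined by $O(n_1\cdots n_L)$ edges, and convex networks that are bounded below admit descending paths of this length up to logarithmic factors.

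## 1 Introduction

### 1.1 Feed-forward ReLU neural networks

We consider networks $f:\mathbb R^{d}\to\mathbb R$ of the form
$$f(x)=W_{L+1}\,g^{(L)}\circ\cdots\circ g^{(1)}(x)+b_{L+1},\qquad g^{(l)}(y)=\mathrm{ReLU}(W_ly+b_l), \tag{1}$$
with input dimension $n_0=d$, hidden widths $n_1,\dots,n_L$ and $N=n_1+\dots+n_L$ neurons. The signs of the ReLU arguments divide $\mathbb R^d$ into polyhedra on which $f$ is affine. For fixed $d$ and $L$, the number of these regions can be of order $(n_1\cdots n_L)^d$ and no larger [2, 3]. Their vertices and edges form a graph.

### 1.2 Edge paths in deep ReLU programming

Hinz and van de Geer [1] call the minimization of (1) *deep ReLU programming*. Their *Deep ReLU Simplex* (DRLSimplex) algorithm walks through this graph and lowers $f$ with every move. They prove termination for regular networks with vertices, and they show that random biases give regularity almost surely.

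Their termination argument bounds the number of moves only by the number of vertices. In the other direction, they observe that bad instances for the simplex method [4] carry over. Such instances are tailored to particular pivot rules and make no use of depth. This leaves three questions:

- Can a better pivot rule beat the vertex count?
- How does the worst case depend on the depth and the widths?
- Are long runs caused by the graph itself, by monotonicity, or by non-convexity?

### 1.3 The worst case of the Deep ReLU Simplex algorithm

We show that no pivot rule beats the vertex count by more than a factor $54^{dL}$ when all widths are at least $12d$. We construct networks with one local minimum in which *every* monotone path from the starting region to that minimum has at least $\prod_l(n_l/(9d))^d$ edges. These networks form an open set, so the effect does not come from degeneracy. The construction also covers architectures with bottlenecks, as long as $n_1\ge12d$ and all widths are at least $12$.

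Two upper bounds answer the third question. Let $K=n_1\cdots n_L$. For fixed $d$ and $L$ and widths at least $12d$, the worst-case length of a shortest path is as follows.

| Paths | Networks | Length | Reference |
|---|---|---|---|
| arbitrary | all | $\Theta(K)$ | Theorem 2, Example 12 |
| descending | convex, bounded below | $K$ up to logarithmic factors | Theorem 3, Example 12 |
| descending | regular, one local minimum | $\Theta(K^d)$ | Lemma 1, Theorem 9 |

Insisting on descent can therefore raise the number of moves to its $d$-th power.

### 1.4 Notation and structure

We write $Q_k=[0,1]^k$, $J=(\frac13,\frac23)$ and $\mathbf 1=(1,\dots,1)$. The one-sided derivative of $B$ at $x$ in direction $v$ is $B'(x;v)$. Local minima need not be strict.

Section 2 fixes the geometric setting and states the upper bounds. Section 3 introduces the building blocks, which Section 4 assembles into the lower bound. Section 5 is a summary. Longer proofs are in Appendix A, and vertices are counted in Appendix B.

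## 2 Mathematical Analysis

### 2.1 Faces

Let $A(x)$ be the vector of all ReLU arguments at $x$. For an activation pattern $s\in\{0,1\}^N$, let $\tilde A_s(x)$ be the affine map obtained by replacing each ReLU by multiplication with its entry of $s$. The pattern $s$ is *compatible* with $x$ if $(s_{lj}-\frac12)A(x)_{lj}\ge0$ for all neurons $(l,j)$.

By [1, Section 2.3], compatibility is equivalent to the same inequalities for $\tilde A_s(x)$, and it implies $A(x)=\tilde A_s(x)$. Hence, if $s$ is $1$ at the positive and $0$ at the negative entries of a sign vector $\eta$, then
$$\{x\mid \operatorname{sign}A(x)=\eta\}=\{x\mid\operatorname{sign}\tilde A_s(x)=\eta\}. \tag{2}$$

The non-empty sets (2) are the *faces*. Each is a relatively open polyhedron on whose closure $f$ is affine. This closure is the union of the faces whose sign vectors arise from $\eta$ by replacing entries with zeros. *Vertices* and *edges* are the faces of dimension $0$ and $1$, and their union is the *skeleton*.

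We call $x$ *simple* if the number of arguments vanishing at $x$ equals the codimension of its face. By (2), this says that the corresponding entries of $\tilde A_s$ have linearly independent gradients for every compatible $s$.

A network is *regular* if this independence holds at every point once constant entries of $\tilde A_s$ are discarded. Compare the kink qualification of [5]. Networks are regular for Lebesgue-almost all parameters [1, Section 2.6].

### 2.2 Paths and pivot rules

A *path* is a sequence of vertices in which consecutive ones are joined by an edge. Its length is the number of these edges. It is *monotone* if $f$ never increases along it, and *descending* if $f$ decreases along each edge.

On a regular network, DRLSimplex first finds a vertex in the closure of the face that contains its starting point. It then follows a descending path until it reaches a local minimum or an unbounded descending edge [1, Section 4.1]. We call the traversal of one edge a *move*. A *pivot rule* is any method of choosing among the descending edges. It may use randomness, memory and unlimited computation.

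### 2.3 Upper bounds

A descending path visits no vertex twice, so the following count bounds the number of moves.

**Lemma 1.** *Let $\delta_l=\min(n_0,\dots,n_l)$. A network (1) has at most $V=\prod_{l=1}^L(6n_l/\delta_l)^{\delta_l}$ vertices.*

Without monotonicity, the dimension leaves the exponent.

**Theorem 2.** *Any two vertices of a network (1) are joined by a path of length at most $3d\prod_{l=1}^L(n_l+1)$.*

Gaines and Bi [6] bound the diameter of the adjacency graph of the full-dimensional regions by a recursion over the layers. Our proof uses a similar recursion for the graph on which DRLSimplex operates.

For the next result, let $\Delta(d,N)$ be the monotone diameter bound of linear programming. It is the least number such that, in every bounded-below linear program with $d$ variables and at most $N$ inequalities, each vertex has a descending path of at most this length to an optimal vertex.

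**Theorem 3.** *Let the function $f$ in (1) be convex and bounded below, and put $\beta_l=\lfloor\log_2n_l\rfloor+1$. From every vertex there is a descending path to a global minimum whose length is at most*
$$\min\left\{\prod_{l=1}^L 2n_l\binom{d+\beta_l}{d},\quad \Delta(d,N)\prod_{l=1}^L(n_l+1)\right\}.$$

No sign condition on the weights is needed. The first bound applies the method of Kalai and Kleitman [7, 8] one layer at a time. The second shows that a superpolynomial lower bound on shortest descending paths in convex networks of bounded depth would refute the polynomial monotone Hirsch conjecture.

## 3 Building Blocks for Long Monotone Paths

### 3.1 Blocks

We first work on a cube and ignore the division into layers. Consider a finite list of functions on $Q_k$, called *arguments*, each an affine combination of the coordinates and of the ReLUs of earlier arguments. Let $B$ be a further combination of this kind. The list always contains the *walls* $-x_i$ and $x_i-1$, whose ReLUs are not used.

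Faces in $Q_k$, the skeleton and simple points are defined as in Section 2.1. We call the last coordinate $h=x_k$ the *handle*.

**Definition 4.** The function $B$ with its list is a *block of dimension $k$ and length $T$* if the following hold.

- **(B1)** All points of $Q_k$ are simple. The handle is non-constant on every face that contains a point with $h\in(0,1)\setminus J$.
- **(B2)** The increments satisfy $|\Delta B|\le2|\Delta h|$ along segments parallel to the $h$-axis and along edges on which $h$ is non-constant.
- **(B3)** At every $x$ with $h<1$ there is a direction $v$, feasible for $Q_k$, with $v_k\ge0$ and $B'(x;v)<v_k$.
- **(B4)** For $h_0\in[0,1]\setminus J$, the only local minimum of $B(\cdot,h_0)$ on $Q_{k-1}$ is $\mathbf 1$.
- **(B5)** Every piece-wise linear curve in the skeleton from $\{h\le\frac13\}$ to $\{h\ge\frac23\}$ along which $B-h$ is non-increasing meets at least $T$ different vertices with $h\in J$.

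It helps to read the term $-h$ as a force of size $1$ on the handle. By (B3) this force never gets stuck, and by (B5) it makes slow progress. By (B2), any force larger than $2$ can pull the handle back.

**Lemma 5.** *For distinct $\tau_1,\dots,\tau_m\in J$, the function $\frac1{2m}\sum_j\mathrm{ReLU}(h-\tau_j)$ is a block of dimension $1$ and length $m$.*

*Proof.* Its slopes lie in $[0,\frac12]$, and a curve crossing $J$ meets every $\tau_j$. ∎

We now give two operations that multiply the length by $m$. The first uses a layer and the second uses a dimension.

### 3.2 Folding the handle

Let $\sigma=8m$ and define a continuous function $Z$ as follows. It equals $\frac14$ up to $\tau_1=\frac38$. It then alternately rises to $\frac34$ with slope $\sigma$ and falls to $\frac14$ with slope $-\sigma/3$. After its $m$-th rise it stays at $\frac34$.

The breakpoints $\tau_1<\dots<\tau_{2m}$ lie in $[\frac38,\frac58]\subset J$, and $Z(t)$ is an affine combination of the functions $\mathrm{ReLU}(t-\tau_j)$. This is the folding idea of [2], with unequal slopes for the two directions.

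**Lemma 6.** *If $B$ is a block of dimension $k$ and length $T$, then*
$$B^\sharp(x_1,\dots,x_{k-1},t)=\sigma^{-1}B(x_1,\dots,x_{k-1},Z(t))$$
*is a block of dimension $k$ and length $mT$. Its arguments are the $t-\tau_j$, the old arguments composed with $Z$, and the walls of $t$ in place of those of $h$.*

### 3.3 Adding a coordinate

Put $\lambda=1/(96m)$. For $j=1,\dots,2m$ let
$$r_j=\tfrac13+8\lambda(2j-1),\qquad \ell_j(h)=r_j+(-1)^j\,8\lambda\,(h-c_j),$$
where $c_j=\frac14$ for odd $j$ and $c_j=\frac34$ for even $j$. In the $(h,y)$-plane, the *valley* $y=\ell_j(h)$ and the *ridge* $y=r_j$ form the $j$-th *tooth*. They cross at $h=c_j$. For $0\le h\le1$ the tooth lies in the band $|y-r_j|<8\lambda$, and these bands are disjoint and have $y\in J$. Define
$$G(h,y)=-5\lambda h+\tfrac32\sum_{j=1}^{2m}\big(\mathrm{ReLU}(y-\ell_j(h))-\mathrm{ReLU}(y-r_j)\big).$$

**Lemma 7.** *If $B$ is a block of dimension $k$ and length $T$, then*
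$$B^+(x,y)=\lambda B(x)+G(x_k,y)$$
*is a block of dimension $k+1$ and length $mT$. Its arguments are the old ones, the $y-\ell_j(x_k)$, the $y-r_j$ and the walls of $y$.*

**Example 8.** The function $G$ acts like the escapement of a clock. Under the objective $B^+-y$, the coordinate $y$ advances until a valley stops it, and it can pass only when $h$ reaches the crossing point.

On an odd valley the objective is $\lambda(B+3h)$ up to a constant, which pulls $h$ back to $\frac14$. On the next valley it is $\lambda(B-h)$ up to a constant, which pushes $h$ slowly to $\frac34$. Each pair of teeth thus forces one complete run of the old block.

## 4 The Lower Bound

### 4.1 Description

Assume $n_1\ge12d$ and $n_l\ge12$ for all $l$, and put
$$d_l=\min\big(d,\lfloor n_1/12\rfloor,\dots,\lfloor n_l/12\rfloor\big),\qquad m_l=\Big\lfloor\frac{n_l}{6d_l}\Big\rfloor\ge2,\qquad T=\prod_{l=1}^Lm_l^{d_l}. \tag{3}$$
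Let $L_i=\max\{l\mid d_l\ge i\}$, so that $L=L_1\ge\dots\ge L_d\ge1$.

We introduce $x_1$ by Lemma 5 and then $x_2,\dots,x_d$ by Lemma 7, using $m=m_{L_i}$ for $x_i$. Immediately after introducing a coordinate, we fold it with $m=m_{L_i-1},\dots,m_1$, in this order. The result is a block $B$ on $Q=Q_d$ of length $\prod_i\prod_{l\le L_i}m_l=T$.

To obtain a network, place the fold of $x_i$ with parameter $m_l$ in layer $l$. Place the arguments that introduced $x_i$ in layer $L_i$. Then add the following neurons.

1. For each $i\le d_l$, layer $l$ gets a *copy* whose output on $Q$ is $x_i+1$. Since $L_{i-1}\ge L_i$, the teeth of $x_i$ have access to $x_{i-1}$.
2. Layer $1$ gets the $2d$ walls and a *gate* with argument $x_d-\frac14$ and outgoing weights $0$.
3. Each layer $l\ge2$ gets a *collector*. Its argument is a large constant plus those terms of the objective that earlier layers have produced.

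Layer $l$ uses at most $d_l(4m_l+3)+1\le6m_ld_l\le n_l$ neurons. All remaining neurons get zero weights and bias $-1$. Up to an additive constant, the network computes
$$f_0=g+\omega P,\qquad P(x)=\sum_{i=1}^d\big(\mathrm{ReLU}(-x_i)+\mathrm{ReLU}(x_i-1)\big). \tag{4}$$
Here $g$ equals $B-x_d$ on $Q$, with its linear terms read from the copies in layer $1$. The function $g$ does not depend on the large constant $\omega$.

### 4.2 Number of moves

**Theorem 9.** *Let $n_1\ge12d$ and $n_l\ge12$ for all $l$, and let $\Omega\subset\mathbb R^d$ be bounded. There is a non-empty open set of parameters on which every network (1) has the following properties.*

1. *It has exactly one local minimum $x^*$, which is a vertex and the global minimum.*
2. *If $v$ is a vertex in the closure of a face that meets $\Omega$, then every monotone path from $v$ to $x^*$ has more than $T$ edges, with $T$ as in (3).*

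Almost all of these networks are regular. On each regular one, DRLSimplex makes more than $T$ moves from every starting point in $\Omega$ and under every pivot rule.

**Corollary 10.** *Fix a pivot rule. Let $M$ be the largest number of moves of DRLSimplex over all starting points and all regular networks with vertices and widths $d,n_1,\dots,n_L$.*

1. *If $n_l\ge12d$ for all $l$, then*
$$\prod_{l=1}^L\Big(\frac{n_l}{9d}\Big)^d\le M\le\prod_{l=1}^L\Big(\frac{6n_l}{d}\Big)^d.$$
2. *If $n_1\ge12d$ and $n_l\ge12$ for all $l$, then $V^{1/168}\le M\le V$, with $V$ as in Lemma 1.*

*Proof.* Theorem 9 and Lemma 1 give $T\le M\le V$. Since $\lfloor u\rfloor\ge 2u/3$ for $u\ge2$, we have $m_l\ge n_l/(9d_l)$. In the first case $d_l=\delta_l=d$, which gives the claim. In general $d_l\le\delta_l\le24d_l$ and $6n_l/\delta_l\le54m_l\le m_l^7$, so $V\le T^{168}$. ∎

### 4.3 Examples

**Example 11.** If all widths equal $12d$, then $T=2^{N/12}$. Every rule then needs a number of moves that is exponential in the total number of neurons, for any ratio of depth to dimension.

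For $d=10$ and five hidden layers of width $600$ we get $T=10^{50}$. By Theorem 2, any two vertices of the same network are fewer than $3\cdot10^{15}$ edges apart.

**Example 12.** Let $n_l\ge2d+2$ and $k_l=\lfloor n_l/2\rfloor-d$. Compute the convex function
$$f(x)=\sum_i\big(2\,\mathrm{ReLU}(x_i-1)+\mathrm{ReLU}(2-x_i)\big)$$
in layer $1$, and pass it on through one active neuron per layer. Its only minimum is $\mathbf 1$.

In the other neurons, place the block of Lemma 5 with $m=k_L$, folded with $m=k_{L-1},\dots,k_1$. Let it act on $x_1$ and give it output weight $0$. The last layer then changes sign across at least $\prod_lk_l$ hyperplanes $\{x_1=\tau\}$ with $\tau\in J$.

For the smallest such $\tau$, any path from the vertex $(\tau,1,\dots,1)$ to $\mathbf 1$ has a vertex on each of these hyperplanes. So for fixed $d$ and $L$, Theorem 2 is sharp up to a constant factor and Theorem 3 up to logarithmic factors.

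### 4.4 Discussion

#### 4.4.1 Relation to the simplex and active-set methods

The idea of adding one coordinate at a time, coupled to the previous ones through a single linear function, comes from Klee–Minty cubes [4] and deformed products [9].

Lower bounds for all pivot rules of the active-set method with non-linear objectives were proved by Disser and Mosis [10] and by Bach, Disser, Huiberts and Mosis [11]. The latter force $2^d-1$ iterations on a polytope with $2d$ facets. Those results use smooth objectives over one polytope. In Theorem 9 the objective is affine on every face, and the bound matches the vertex count in the widths and the depth as well as in the dimension.

#### 4.4.2 Relation to Nesterov's function

The closest earlier example is Nesterov's function
$$\tfrac14|x_1-1|+\sum_i\big|x_{i+1}-2|x_i|+1\big|,$$
studied by Gürbüzbalaban and Overton [12]. It has two hidden layers, one local minimum and a valley with exponentially many segments. Jarre [13] showed that descent paths for a smooth variant need exponentially many segments.

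In a valley of this type, the last layer serves only to take absolute values, so its width does not multiply the length. The teeth of Lemma 7 both confine the path and multiply its length within one layer, and they keep all vertices simple. The constants in (B2) and (B3) are reproduced exactly by both operations. This is why every layer can contribute in every coordinate.

#### 4.4.3 Scope

The lower bound counts edges. It does not cover methods that cross the interior of regions, or methods that count several collinear edges as one step. The open set in Theorem 9 may be very small, so we make no claim about typical networks. The upper bounds assert that short paths exist, not that they can be found efficiently.

## 5 Summary

For widths at least $12d$, the bound on DRLSimplex obtained by counting vertices is optimal up to a factor $54^{dL}$, for every pivot rule. This remains true for networks with one local minimum and generic parameters in an open set. For fixed $d$ and $L$, the order $(n_1\cdots n_L)^d$ of a shortest path drops to $n_1\cdots n_L$ if the path may ascend. It also drops to this order, up to logarithms, if the network is convex and bounded below. A substantially better worst-case guarantee must therefore give up monotonicity, leave the edges, or restrict the class of networks.

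## A Proofs and auxiliary results

### A.1 Upper bounds

**Proof of Theorem 2.** Let $\Gamma_l$ be the graph defined by the signs in the first $l$ layers, and let $D_l$ be its diameter. Since $f$ has vertices, $W_1$ has rank $d$. Hence no face of any of these truncations contains a line.

Let $v\ne w$ be vertices of $\Gamma_1$, and fix $d$ independent first-layer hyperplanes through $w$. Those containing $v$ intersect in an affine space $E$ of positive dimension. This space is spanned by lines of the arrangement through $v$. Any further one of the $d$ fixed hyperplanes is not parallel to $E$, so it crosses one of these lines. Following that line for at most $n_1$ edges, we reach a vertex on more of the fixed hyperplanes. Thus $D_1\le dn_1$.

Now let $v$ be a vertex of $\Gamma_l$ that lies in a face $F$ of the first $l-1$ layers with $k=\dim F\ge1$. The arguments of layer $l$ are affine on $F$, and $k-1$ of them cut out a line through $v$. In at least one direction this line leaves $F$. It does so after at most $n_l+1$ edges, at a vertex of $\Gamma_l$ in a lower-dimensional face of the first $l-1$ layers.

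Hence $v$ is within $d(n_l+1)$ edges of a vertex of $\Gamma_{l-1}$. Each edge of $\Gamma_{l-1}$ splits into at most $n_l+1$ edges of $\Gamma_l$, so $D_l\le(n_l+1)(D_{l-1}+2d)$. It follows that
$$\frac{D_L}{\prod_l(n_l+1)}\le d+2d\sum_{l\ge2}2^{1-l}=3d.\qquad∎$$

**Proof of Theorem 3, first bound.** All descending edges are bounded, because $f$ is bounded below.

Call $U\subset\mathbb R^d$ *admissible* if it is convex and open in its affine hull, and this hull contains every face that meets $U$. A neuron is *live* on $U$ if the sign of its argument is not constant there. If no neuron before layer $l$ is live, the arguments of layer $l$ are affine on $U$. Intersecting $U$ with the zero set of such an argument, or with an open convex set, preserves admissibility.

A descending path in the affine hull of $U$ *settles* $U$ if it leaves $U$ or ends at a minimum of $f|_U$. Consider all admissible $U$ of dimension at most $k$ with no live neuron before layer $l$ and fewer than $2^b$ live neurons in layer $l$. Let $t_l(k,b)$ be the least number of edges that suffices to settle each such $U$ from each vertex in it. Then
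$$t_l(0,b)=0,\qquad t_L(k,0)=0,\qquad t_l(k,0)\le t_{l+1}(k,\beta_{l+1})\quad(l<L).$$
We claim that for $k,b\ge1$,
$$t_l(k,b)\le2t_l(k,b-1)+t_l(k-1,b)+1. \tag{5}$$

Fix $U$ and a vertex $v\in U$, and suppose that no path from $v$ of length at most $t=t_l(k,b-1)$ settles $U$. Let $S$ be the set of live neurons of layer $l$ that vanish at a vertex reachable from $v$ by a descending path in $U$ of length at most $t$.

Suppose $|S|<2^{b-1}$. Let $U'\subset U$ be the set where the other live neurons of layer $l$ keep the non-zero signs they have at $v$. Some path of length at most $t$ settles $U'$. A minimum on $U'$ would be a minimum on $U$ by convexity, so the path leaves $U'$. It stays in $U$, so its first point outside $U'$ is a vertex at which a live neuron outside $S$ vanishes. This contradicts the definition of $S$. Hence $|S|\ge2^{b-1}$.

Among the neurons in $S$, choose one whose zero set $H\subset U$ has the smallest value of $\inf_Hf$. Walk to $H$ in at most $t$ edges, and settle $H$ in at most $t_l(k-1,b)$ edges. Unless $U$ is now settled, we are at a minimum $v'$ of $f|_H$ that is not a minimum of $f|_U$.

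A descent direction at $v'$ enters a face in the affine hull of $U$. The closure of this face has a descending edge at $v'$, which we follow. We either leave $U$ or arrive in $U''=U\cap\{f<f(v')\}$. By the choice of $H$, no neuron of $S$ vanishes on the convex set $U''$. So $t$ further edges settle $U''$, and thereby $U$. This proves (5).

Induction on (5) gives
$$t_l(k,b)+1\le2^b\binom{k+b}{b}\big(t_l(d,0)+1\big)\qquad\text{for }k\le d.$$
Apply this for $l=1,\dots,L$ with $2^{\beta_l}\le2n_l$, and take $U=\mathbb R^d$. ∎

**Proof of Theorem 3, second bound.** Fix a global minimum $x^*$. The points compatible with a pattern $s$ form a polyhedron $R_s$ given by $N$ inequalities. By (2), its vertices and edges are vertices and edges of $f$. Call a neuron *wrong* for $s$ if $(s_{lj}-\frac12)\tilde A_s(x^*)_{lj}<0$, and let $w_l(s)$ count the wrong neurons of layer $l$.

From the current vertex and a compatible $s$, walk in at most $\Delta(d,N)$ edges to a vertex $v$ that minimizes $f$ on $R_s$. Suppose $f(v)>f(x^*)$. The points $y\neq v$ close to $v$ on the segment towards $x^*$ share one sign vector. They satisfy $f(y)<f(v)$ by convexity, so $s$ is not compatible with them. Change exactly the incompatible entries of $s$. The new pattern $s'$ is compatible with $y$ and, by continuity, with $v$.

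Let $l$ be the first layer with a change. The maps $\tilde A_s$ and $\tilde A_{s'}$ agree up to and including layer $l$. A changed neuron of this layer vanishes at $v$. At $y$, and hence in $\tilde A_{s'}(x^*)$, it has the strict sign required by $s'$. So it was wrong for $s$ and is not wrong for $s'$.

Thus $(w_1,\dots,w_L)$ decreases lexicographically. We repeat with $v$ and $s'$, and there are at most $\prod_l(n_l+1)$ rounds. ∎

### A.2 Folding the handle

**Proof of Lemma 6.** Write $x'=(x_1,\dots,x_{k-1})$. The new faces are the non-empty sets
$$\{(x',t)\mid t\in I,\ (x',Z(t))\in F\}.$$
Here $F$ is an old face, and $I$ is one of the points $0,\tau_1,\dots,\tau_{2m},1$ or an open interval between consecutive ones. The old walls of $h$ are never met.

*(B1).* If $Z$ is non-constant on $I$, the face is affinely isomorphic to a relatively open part of $F$, and no new argument vanishes.

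Otherwise $Z$ takes a value $z\in\{\frac14,\frac34\}$ on $I$. The face is then the product of $I$ and the slice $F\cap\{h=z\}$, which has dimension $\dim F-1$ by (B1). If $I$ is an interval, the dimension is $\dim F$ and no new argument vanishes. If $I$ is a point, the dimension is $\dim F-1$ and one new argument vanishes.

So all points are simple. Points with $t\in(0,1)\setminus J$ lie in product faces over an interval, on which $t$ is non-constant.

*(B2).* An edge on which $t$ varies is either parallel to the $t$-axis or corresponds to part of an old edge on which $h$ varies. Along such edges, and along segments parallel to the $t$-axis, $|\Delta B^\sharp|\le2\sigma^{-1}|\Delta Z|\le2|\Delta t|$.

*(B3).* If $Z$ is flat or falling just to the right of $t$, increase $t$ alone. By (B2) the derivative is at most $\frac23<1$. If $Z$ is rising, take the old direction $v$ at $(x',Z(t))$ and use $(v_1,\dots,v_{k-1},v_k/\sigma)$. The derivative is $\sigma^{-1}B'((x',Z(t));v)<v_k/\sigma$.

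*(B4).* For $t\notin J$ we have $Z(t)\in\{\frac14,\frac34\}$, so the old (B4) applies.

*(B5).* For each of the $m$ rising intervals, the curve has a part that stays over this interval and runs from $Z=\frac13$ to $Z=\frac23$. There the map $(x',t)\mapsto(x',Z(t))$ identifies the two skeletons, and $B^\sharp-t=\sigma^{-1}(B-h)+\text{const}$. Each interval therefore contributes $T$ vertices. ∎

### A.3 Adding a coordinate

**Proof of Lemma 7.** We first describe $G$ on the unit square.

In the *gaps* between and outside the teeth, $G$ depends only on $h$. Its slope is $-5\lambda$ just below an odd tooth and above the last tooth, and $7\lambda$ just below an even tooth. On each line of a tooth, $G$ agrees with its formula in the adjacent gap.

In the *blocking triangle* $\ell_j(h)<y<r_j$ we have $\partial_yG=\frac32$. This triangle lies over $h>\frac14$ for odd $j$ and over $h<\frac34$ for even $j$. In the opposite triangle $\partial_yG=-\frac32$.

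The slopes of $G-y$ per unit of $h$ along the lines that we need are:

| Line | Range | Slope |
|---|---|---|
| odd valley | $h>1/4$ | $-5\lambda+8\lambda=3\lambda$ |
| odd ridge | $h>1/4$ | $7\lambda$ |
| even valley | $h<3/4$ | $7\lambda-8\lambda=-\lambda$ |

*(B1).* The new faces are the non-empty sets $\{(x,y)\mid x\in F,\ (h,y)\in\Pi\}$. Here $F$ is an old face, and $\Pi$ is a face of the planar arrangement of the teeth and the lines $y=0$ and $y=1$. Over $0\le h\le1$ these lines meet only at the points $(c_j,r_j)$.

For $\dim\Pi=2,1,0$, the new face has dimension $\dim F+1$, $\dim F$, $\dim F-1$ respectively, where the last case uses the old (B1). The number of new vanishing arguments is $0,1,2$ respectively. So all points are simple. If $y\in(0,1)\setminus J$, then $\dim\Pi=2$ and $y$ is non-constant on the face.

It also follows that there are three kinds of edges:

- edges off the lines, on which $x$ is constant;
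- edges on one line, which project into an old edge;
- edges over a crossing point, on which $h$ and $y$ are constant.

*(B2).* If $x$ is constant, then $|\Delta B^+|\le\frac32|\Delta y|$. Any other edge on which $y$ varies lies on a valley. There $|\Delta B^+|\le(2\lambda+7\lambda)|\Delta h|=\frac98|\Delta y|$.

*(B3).* Unless $\ell_j(h)\le y<r_j$ for some $j$, increasing $y$ alone has derivative at most $0$. Otherwise we move so that $y-\ell_j(h)$ stays constant.

For odd $j$, decrease $h$ at rate $1$ and increase $y$ at rate $8\lambda$. By (B2) the derivative is at most $2\lambda+5\lambda<8\lambda$. For even $j$, take the old direction $v$ and increase $y$ at rate $8\lambda v_k\ge0$. The derivative is $\lambda B'(x;v)+7\lambda v_k<8\lambda v_k$.

*(B4).* For $y\notin J$ we have $B^+(\cdot,y)=\lambda(B-5h)+\text{const}$. By (B3) a local minimum has $h=1$, and by (B4) it equals $\mathbf 1$.

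*(B5).* A curve in the skeleton along which $B^+-y$ is non-increasing obeys three rules.

- **(a)** Off the lines, $x$ is constant. The coordinate $y$ cannot increase inside a blocking triangle and cannot decrease elsewhere off the lines. Indeed, the $y$-slope of the objective is $\frac12$ in the first case and at most $-1$ in the second.
- **(b)** On a line of an odd tooth, $h$ cannot increase while $h>\frac14$. Indeed, by the table and (B2), the objective would grow at rate at least $3\lambda-2\lambda>0$.
- **(c)** If the curve is on valley $j$ at a point with $\ell_j(h)<r_j$, it stays on this valley until $h=c_j$. Indeed, (a) forbids leaving upwards and leaving downwards.

Let the curve run from $y\le\frac13$ to $y\ge\frac23$, and fix an even $j$. Let $t_1$ be the first time at which it meets valley $j$. Before that it meets valley $j-1$. By (c), there is a time $t_0<t_1$ at which it is on valley $j-1$ with $h\le\frac14$.

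During $[t_0,t_1)$ the curve is below valley $j$. By (a) it cannot cross the level $y=r_{j-1}-8\lambda$ downwards, since this level lies in a gap. Ridge $j$ lies above valley $j$ for $h<\frac34$. So the only lines that the curve can meet during this time with $\frac14<h<\frac34$ belong to tooth $j-1$. By (a) and (b), $h$ cannot increase in this range. Hence $h\le\frac14$ at time $t_1$.

By (c), the curve now stays on valley $j$ until $h=\frac34$. It does get there, because its endpoint is not on the valley. While $h<\frac34$, this part projects into the old skeleton, and $B^+-y=\lambda(B-h)+\text{const}$ on it. The old (B5) gives $T$ vertices, which lift to vertices on valley $j$. The $m$ even valleys are disjoint, so the curve meets $mT$ different vertices, all with $y\in J$. ∎

### A.4 The lower bound

**Proof of Theorem 9.** An invertible affine change of the input can be absorbed in the first layer. We may therefore assume $\Omega\subset[\frac1{10},\frac15]^d$. Let $p_0$ be the parameter vector of the network (4).

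*Step 1: the network $f_0$.* Let $\Lambda$ bound the $\ell_1$-norms of the gradients of $g$ and of its partial sums, under all frozen activation patterns. It does not depend on $\omega$. For $\omega>2\Lambda+2$ and a large constant in the collectors, every collector has argument at least $1+P(x)$ on all of $\mathbb R^d$.

Copies, collectors and unused neurons do not vanish on $Q$. So the faces in $Q$ are those of the block, cut by the gate $x_d=\frac14$. We obtain four properties.

1. All points of $Q$ are simple. This follows from (B1), whose second part handles the gate.
2. The only local minimum of $f_0|_Q$ is $\mathbf 1$, by (B3) and (B4).
3. For large $\omega$, the function $f_0$ increases strictly along every edge that leaves $Q$ at a vertex of $Q$. Indeed, there are finitely many such edges, they do not depend on $\omega$, and $P$ increases strictly along each of them.
4. Every monotone path from a vertex of $Q$ with $x_d\le\frac14$ to $\mathbf 1$ has more than $T$ edges. Indeed, it stays in $Q$ by property 3, and (B5) applies to its part after the last visit to $x_d=\frac13$.

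*Step 2: nearby networks have the same faces in the cube.* For $p$ near $p_0$, let $f_p$ be the corresponding network and $Q_p$ the set where all wall arguments are non-positive. These polytopes are uniformly bounded. We claim that the same sign vectors occur in $Q_p$ as in $Q$, with faces of the same dimension.

Suppose $\eta$ occurs in $Q$. By property 1, the equations in (2) are linearly independent. Their coefficients are continuous in $p$. So a solution can be continued to all nearby $p$, and the strict inequalities and the independence persist.

Conversely, suppose $\eta$ occurs at points $x_i\in Q_{p_i}$ with $p_i\to p_0$. Passing to a subsequence, we have $x_i\to x\in Q$. Choose $s$ as in (2). For $p_0$, the vector $\tilde A_s(x)$ has the signs $\eta$ except for additional zeros, so $s$ is compatible with $x$. By property 1, the entries vanishing at $x$ have independent gradients. A small displacement of $x$ therefore produces the sign vector $\eta$. Since there are finitely many sign vectors, the claim follows.

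Incidences between faces are determined by their sign vectors. The vertices in $Q_p$, and the directions of the $2d$ edges at each of them, solve non-singular linear systems and are thus continuous in $p$. Hence property 3 persists, and so does every strict inequality between the values at two vertices.

A monotone path of $f_p$ that starts in $Q_p$ thus corresponds to a monotone path of $f_0$ in $Q$. On $\Omega$ the walls and the gate remain negative. So the vertices $v$ in the theorem correspond to vertices of $Q$ with $x_d\le\frac14$. Property 4 now gives the second assertion, with $x^*$ the vertex corresponding to $\mathbf 1$.

*Step 3: no other local minimum in $Q_p$.* Let $F\ne\{\mathbf 1\}$ be a face in $Q$. By property 2, one of the following holds for $f_0$:

- two vertices of $\overline F$ have different values;
- some face $F'\subset Q$ with $F\subset\overline{F'}$ has a vertex whose value is below those of all vertices of $\overline F$.

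Both statements persist for $p$ near $p_0$. Since $f_p$ is affine on closed faces, each of them excludes a local minimum in the face corresponding to $F$.

*Step 4: no local minimum outside $Q_p$.* Every argument changes by at most $\varepsilon(1+\|x\|_\infty)$, where $\varepsilon\to0$ as $p\to p_0$. So the collectors remain active everywhere.

For a pattern with active collectors, the gradient of $f_p$ is $\omega$ times the sum of the gradients of the active wall arguments, plus a vector of $\ell_1$-norm at most $\Lambda+1$. This holds with $\Lambda$ at $p_0$, and each of these finitely many gradients is continuous in $p$.

Let $z=\frac12\mathbf 1$ and $x\notin Q_p$, and move from $x$ towards $z$. All wall arguments are close to $-\frac12$ at $z$, so every active one decreases. The one that is largest at $x$ is active, and for small $\varepsilon$ it decreases at rate at least $\frac12\|x-z\|_\infty$. Therefore
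$$f_p'(x;z-x)\le\big(\Lambda+1-\tfrac\omega2\big)\|x-z\|_\infty<0.$$
So $f_p$ has no local minimum outside $Q_p$, and it attains its infimum on $Q_p$. By Step 3 it does so at $x^*$, which proves the first assertion. ∎

## B Bounds on the number of vertices

The following argument adapts the usual count of affine regions [2, 3] to faces of all dimensions.

**Proof of Lemma 1.** Let $\Phi(n,k)$ be the largest number of sign vectors of $n$ affine functions on $\mathbb R^k$. A further non-constant function splits only those faces that meet its zero set, each into at most three parts. Hence
$$\Phi(n,k)\le\Phi(n-1,k)+2\Phi(n-1,k-1),$$
and induction gives $\Phi(n,k)\le\sum_{j\le k}2^j\binom nj$. For $1\le k\le n$ this is at most $(2en/k)^k\le(6n/k)^k$.

On a face of the first $l-1$ layers, the arguments of layer $l$ form an affine map that factors through every earlier layer. Its rank is therefore at most $\delta_l$, and it takes at most $\Phi(n_l,\delta_l)$ sign vectors there. Multiplying over the layers bounds the number of all faces, and in particular of the vertices, by $V$. ∎
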